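\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}

\title[A computational threshold for portfolios with regimes]{A Sharp Computational Threshold for Risk Sensitive Portfolio Optimization with Independent Semi-Markov Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

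\begin{abstract}
We study the cost of solving a finite horizon risk sensitive portfolio problem in which the drifts of $n$ correlated assets follow independent copies of an age-dependent semi-Markov process. The transition rates are positive and satisfy mild growth and computability conditions. For unconstrained diffusion markets with a constant covariance matrix bounded below by $\delta I$, and for risk aversion $\theta>0$, we prove a dichotomy. If the return path of a single asset with variance $(1+2/\theta)\delta$ has a log-concave law, then the optimal value can be approximated in randomized polynomial time. Otherwise it is NP-hard to approximate, even with an additive error proportional to $n$. If the regimes are hidden and $\mathrm{NP}\neq\mathrm{RP}$, log-concavity at variance $\delta$ decides whether the optimal portfolio can be computed from the price history in worst case polynomial time. For two regimes with regular holding time densities $f$, one variance gives log-concavity on all horizons if and only if $f(y+r)\le Cf(y)f(r)$. Sufficiently tight position limits make the value NP-hard to approximate on every horizon, with or without price jumps.
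\end{abstract}

\maketitle

{\bf AMSC:} 91G10, 93E20, 60K15, 68Q17, 93E11

\section{Introduction}

\noindent Since the work of Merton \cite{Me}, dynamic portfolio problems have been solved by reducing them to a Hamilton-Jacobi-Bellman (HJB) equation. For the risk sensitive criterion this was done in factor models by Bielecki and Pliska \cite{BP}, and in a market driven by one semi-Markov process by Ghosh, Goswami and Kumar \cite{GGK}. Semi-Markov regimes are attractive because the chance of leaving a regime may depend on its age.

Das, Goswami and Rana \cite{DGR} argued that one regime process for a whole market is too restrictive, and allowed as many independent age-dependent processes as there are assets. They proved that the HJB equation has a classical solution and identified the optimal portfolio. However, with $n$ processes of $k$ states each, their equation is a system of $k^n$ equations in $n$ age variables, and their numerical example uses a single process. This leaves open whether the model can be solved in the situation for which it was designed, that of many assets. The question concerns the optimal value if the regimes are observed. It concerns the optimal portfolio as well if they are hidden, since the known formulas \cite{La,SH} then involve a nonlinear filter on $k^n$ states. For the difficulties of such filters we refer to \cite{RvH}.

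The optimal value is a multiple of the logarithm of a partition function whose spins are the regime paths. The closest earlier results therefore come from spin systems. Bauerschmidt and Bodineau \cite{BB} used a Gaussian transformation to write weakly interacting spins as a log-concave mixture of product measures. Montanari and Wu \cite{MW} turned this into a sampling algorithm for regression with a product prior. For Ising spins there are efficient algorithms when the spectrum of the interaction has width less than one \cite{EKZ}. Galanis, Kalavasis and Kandiros \cite{GKK} proved NP-hardness above that width, as conjectured by Kunisky \cite{Ku}. Vuong \cite{Vu} studied the corresponding threshold for the transverse field Ising model, whose spins are paths of a symmetric two-state Markov chain. The two-state Markov case of our Theorem \ref{main} is a close relative of that work. The hardness proofs in \cite{GKK,Vu} use Curie-Weiss gadgets for one explicit spin law. For a general semi-Markov regime the phases of such a gadget are not known, and they need not be symmetric or two in number.

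In this paper we locate the boundary between the easy and the hard case for every regime process with positive rates, subject to a growth and computability condition (A1). We consider markets with regime dependent drifts and a constant covariance matrix $a\succeq\delta I$. Let $s_T$ be the least noise variance for which the return path of \emph{one} asset on $[0,T]$ has a log-concave law. The first three results below concern unconstrained markets without price jumps. Algorithms are randomized, the magnitudes of the data count towards the input size, and hardness is meant in the worst case.
\begin{itemize}
\item[(a)] For horizons up to $T$, the optimal value can be computed in polynomial time if $(1+2/\theta)\delta\ge s_T$. Otherwise it is NP-hard to approximate within $cn$ for some $c>0$ (Theorem \ref{main}).
\item[(b)] If the regimes are hidden, the optimal portfolio can be computed in polynomial time when $\delta\ge s_T$. Otherwise it cannot, unless $\mathrm{NP}=\mathrm{RP}$. This threshold does not depend on $\theta$ (Theorem \ref{hidden}).
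\item[(c)] For two regimes whose holding time densities vary by a bounded factor on unit intervals, $\sup_Ts_T$ is finite if and only if both densities satisfy $f(y+r)\le Cf(y)f(r)$. A corresponding condition is sufficient for any number of regimes (Theorem \ref{hold}). In particular, with two regimes, Pareto holding times and unrestricted horizons, the problem is NP-hard at every level of risk aversion.
\item[(d)] Under sufficiently tight position limits, with or without idiosyncratic price jumps, the value is NP-hard to approximate for every such regime process and every horizon (Theorem \ref{limits}).
\end{itemize}

The algorithm in (a) carries the transformation of \cite{BB,MW} over to path space. The main new step is the converse: \emph{any} failure of log-concavity implies hardness. We pair assets with opposite factor loadings, which turns a failure of concavity into an even function that is not maximal at the origin. We then reduce from Label Cover in a way that needs no description of the maximizers. The device of controlling an $\ell^1$ norm through all sign vectors is borrowed from the hardness theory of quadratic programs \cite{ABHKS}. The positive part of (c) rests on an inequality for exchanging the futures of two regime paths.

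Section 2 describes the model and defines $s_T$. Section 3 treats the optimal value, and Section 4 treats hidden regimes. Section 5 relates $s_T$ to the holding times, Section 6 gives an example, and Section 7 concludes. The lemmata are proved in the Appendix.

\section{Model Description}

\subsection{Model parameters}
Let $\mathcal X=\{1,\ldots,k\}$ with $k\ge2$. For $i\ne j$ let $\la_{ij}:[0,\infty)\to(0,\infty)$ be continuously differentiable. Put
\[
\bar F_i(y):=\exp\Big(-\int_0^y\sum_{j\ne i}\la_{ij}(v)\,dv\Big),\qquad f_{ij}(y):=\la_{ij}(y)\bar F_i(y),
\]
and suppose that $\bar F_i(\infty)=0$. Let $\xi$ be the process which starts in state $1$ with age $0$, and moves from $i$ to $j$ at rate $\la_{ij}(y)$ after a time $y$ in $i$. Its path on $[0,T]$ visits $i_0,\ldots,i_J$, with transitions at $t_1<\cdots<t_J$, with density
\begin{equation}\label{dens}
\bar F_{i_J}(T-t_J)\prod_{r=1}^Jf_{i_{r-1}i_r}(t_r-t_{r-1}),\qquad t_0:=0.
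\end{equation}
The following standing assumption is needed only for the algorithms.

\smallskip
\noindent\textbf{Assumption (A1).} The functions $\la_{ij}$, $1/\la_{ij}$ and $|\la_{ij}'|$ grow at most polynomially. For rational $y$, one can compute $\la_{ij}(y)$ within $\vp$ in time polynomial in $y$, the length of $y$ and $1/\vp$.
\smallskip

Fix a non-constant function $\beta:\mathcal X\to\mathbb Q$. We write $\beta_t:=\beta(\xi_t)$ and $D:=\frac12(\max\beta-\min\beta)$.

\subsection{Asset prices and portfolio value}
Let $X^1,\ldots,X^n$ be independent copies of $\xi$. The interest rate is zero, and the risky assets satisfy
\[
\frac{dS^l_t}{S^l_{t-}}=b_l(t)\,dt+(\sigma\,dW_t)_l+\int z\,\wp_l(dt,dz),\qquad b_l(t):=m_l(t)+\beta(X^l_t).
\]
Here the $m_l$ are deterministic and $W$ is a Brownian motion. The matrix $\sigma$ is constant, its entries may have either sign, and $a:=\sigma\sigma^*\succeq\delta I$. The Poisson measures $\wp_l$ have intensity $dt\,\nu(dz)$, where $\nu$ is finite with compact support in $(-1,\infty)$. All these random objects are independent.

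An admissible strategy $u$ is a bounded predictable process of wealth fractions with values in $\II^n$. Its wealth $V^u$ satisfies $V^u_0=1$ and $dV^u_t/V^u_{t-}=\sum_lu^l_t\,dS^l_t/S^l_{t-}$. We consider two cases.
\begin{itemize}
\item \emph{The unconstrained diffusion market:} $\II=\RR$ and $\nu=0$.
\item \emph{The market with position limits:} $\II=[c_-,c_+]\ni0$ with $c_-<c_+$, and $1+uz>0$ on $\II\times\operatorname{supp}\nu$.
\end{itemize}
For $\theta>0$ the optimal value is $\tilde\varphi_\theta:=\sup_u\big(-\frac2\theta\ln\EE[(V^u_T)^{-\theta/2}]\big)$. Define
\begin{align*}
p(u)&:=\tfrac\theta4\big(1+\tfrac\theta2\big)\delta u^2+\int\big((1+uz)^{-\theta/2}-1\big)\nu(dz),\\
g_\theta(b,u)&:=-\tfrac\theta2b^*u+\sum_lp(u^l)+\tfrac\theta4\big(1+\tfrac\theta2\big)u^*(a-\delta I)u,
\end{align*}
and $h_\theta(b):=\min_{u\in\II^n}g_\theta(b,u)$. When the regimes are observed we have, as in \cite[Section 3]{DGR},
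\begin{equation}\label{value}
\tilde\varphi_\theta=-\frac2\theta\ln\psi,\qquad\psi:=\EE\exp\int_0^Th_\theta(b(t))\,dt.
\end{equation}
Indeed, by It\^o's formula $(V^u_T)^{-\theta/2}\exp(-\int_0^Tg_\theta(b(t),u_t)dt)$ has conditional mean one given the regime paths. So it is optimal to minimize $g_\theta$ pointwise. In the unconstrained diffusion market this gives $\psi=Z_{(1+2/\theta)a}(m)$, where
\begin{equation}\label{Z}
Z_C(m):=\EE\exp\Big(-\frac12\int_0^Tb(t)^*C^{-1}b(t)\,dt\Big).
\end{equation}

\subsection{The critical variance}

\begin{Definition}
Let $W^0$ be a scalar Brownian motion independent of $\xi$. The critical variance $s_T$ is the infimum of those $s>0$ for which the process $\int_0^t\beta_v\,dv+\sqrt s\,W^0_t$, $0<t\le T$, has log-concave finite dimensional densities. We put $s_\infty:=\sup_Ts_T$.
\end{Definition}

Clearly $s_T$ is nondecreasing in $T$. With the norm and inner product of $L^2[0,T]$, let
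\[
\ell_s(y):=\ln\EE\exp\big(-\|\beta+y\|^2/2s\big).
\]
Let $\Var_y$ be the variance under the law of $\xi$ weighted by $\exp(-\|\beta+y\|^2/2s)$. Weighted laws are always normalized.

\begin{Lemma}\label{equiv}
We have $0<s_T\le D^2T$. For $s>0$ the following are equivalent:
\begin{itemize}
\item[(i)] $s\ge s_T$;
\item[(ii)] the finite dimensional densities in the definition above are log-concave;
\item[(iii)] $\ell_s$ is concave;
\item[(iv)] $\Var_y\langle e,\beta\rangle\le s\|e\|^2$ for all bounded measurable $y$ and $e$.
\end{itemize}
\end{Lemma}

\subsection{The computational problem}
Fix $\la,\beta,\nu,\II$, rational numbers $\theta,\delta>0$, and a maximal horizon $H$ which is a positive rational number or $\infty$. A market of the class $\cM(\delta,H)$ is given by an integer $n$, a rational horizon $T\le H$, a rational matrix $a\succeq\delta I$, and continuous piecewise linear functions $m_l$ with rational vertices. Its \emph{size} is the length of this description plus $T+\|a\|+\max_l\sup|m_l|$.

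A quantity is \emph{computable in polynomial time} if a randomized algorithm finds it within an additive error $\vp$, with probability at least $3/4$, in time polynomial in the size and $1/\vp$. Taking medians makes the failure probability exponentially small.

We write $\poly$ for a positive quantity bounded by such a polynomial. It may change from line to line, but it does not depend on truncation or mesh parameters which are still to be chosen. Let $J$ be the total number of regime transitions in $[0,T]$. By (A1), $J$ is dominated by a Poisson variable of mean $\poly$, so that
\begin{equation}\label{tail}
P(J>J_0)\le e^{\poly-J_0}.
\end{equation}

\section{Computation of the Optimal Value}

\noindent In this section the regimes are observed. We establish the following two results.

\begin{Theorem}\label{main}
Consider unconstrained diffusion markets in $\cM(\delta,H)$, under \emph{(A1)}.
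\begin{itemize}
\item[(i)] If $(1+2/\theta)\delta\ge s_H$, then $\tilde\varphi_\theta$ is computable in polynomial time.
\item[(ii)] If $(1+2/\theta)\delta<s_H$, then for some $c>0$ it is NP-hard to approximate $\tilde\varphi_\theta$ within $cn$. This holds even if $T$ is fixed, all $m_l$ equal one fixed function, and the entries of $a$ are bounded by a constant.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{limits}
Consider markets with position limits. Suppose that $\frac2\theta\big(p'(c_+)-p'(c_-)\big)$ is smaller than the largest gap between consecutive values of $\beta$. Then the conclusion of Theorem \ref{main}(ii) holds for every $H$.
\end{Theorem}

For $\nu=0$ the quantity in Theorem \ref{limits} equals $(1+\theta/2)\delta(c_+-c_-)$.

\begin{Remark}
In the unconstrained diffusion market, $h_\theta$ does not change if the drift and the volatility row of an asset are multiplied by the same positive function of the regimes. Hence Theorem \ref{main}(i) also covers regime dependent volatilities with a constant correlation matrix $a$. The $b_l$ are then the Sharpe ratios.
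\end{Remark}

\subsection{The log-concave case}
Divide $[0,T]$ into $M$ cells of length $\Delta=T/M$. Let $\Pi$ replace a function by its cell averages, and let $[y]\in\RR^M$ be the vector of cell averages of $y$ multiplied by $\sqrt\Delta$. For a fixed rational $s>0$ put
\[
\chi(x):=\ln\EE\exp\big(-|[\beta]+x|^2/2s\big),\qquad x\in\RR^M.
\]
Up to a constant and a linear change of variables, $\chi$ is the log-density of the increments of the process in the definition of $s_T$. Thus $\chi$ is concave if $s\ge s_T$.

\begin{Lemma}\label{dp}
The number $\chi(x)$ is computable in polynomial time, when $M$ and $|x|$ are counted in the size.
\end{Lemma}

The next lemma is a form of the theorem of Applegate and Kannan \cite{AK}.

\begin{Lemma}\label{integ}
Let $F:\RR^d\to\RR$ be concave with $-A(1+|g|^2)\le F(g)\le A-|g|^2/A$, where $A\ge1$. Suppose that $F(g)$ is computable in polynomial time, when $A$, $d$ and $|g|$ are counted in the size. Then $\ln\int e^{F(g)}dg$ is computable in polynomial time, when $A$ and $d$ are counted in the size.
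\end{Lemma}

\begin{Proposition}\label{alg}
Let $s\ge s_T$ and $C\succeq sI$. Then $\ln Z_C(m)$ is concave in the bounded function $m$. It is computable in polynomial time for rational $C$ and rational piecewise linear $m$, where $m$ may be discontinuous.
\end{Proposition}

\begin{proof}
Let $Z^\Pi$ be defined as in \eqref{Z} with $\Pi b$ in place of $b$. The total variation of $b$ is at most $\poly\,(1+J)$. By orthogonality,
\[
0\le\int_0^T\big(b^*C^{-1}b-(\Pi b)^*C^{-1}\Pi b\big)dt\le\frac1s\|b-\Pi b\|^2\le\poly\,(1+J)^2\Delta.
\]
Also $Z_C(m)\ge e^{-\poly}$. By \eqref{tail} there is a polynomial $J_0$ with $P(J>J_0)\le\vp Z_C(m)$. A polynomially large $M$ then gives $Z_C(m)\le Z^\Pi\le(e^\vp+\vp)Z_C(m)$.

Put $\Gamma:=(C-sI)^{1/2}$. The normal law with covariance $C$ is the convolution of those with covariances $sI$ and $\Gamma^2$. Hence, for $x\in\RR^n$,
\[
e^{-x^*C^{-1}x/2}=\Big(\frac{\det(C/s)}{(2\pi)^n}\Big)^{1/2}\int_{\RR^n}\exp\Big(-\frac{|g|^2}2-\frac{|x+\Gamma g|^2}{2s}\Big)dg.
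\]
Apply this in each cell, and use the independence of the regimes. With $g_1,\ldots,g_n\in\RR^M$ we obtain
\begin{gather*}
Z^\Pi=\Big(\frac{\det(C/s)}{(2\pi)^n}\Big)^{M/2}\int_{\RR^{nM}}e^{F(g)}dg,\\
F(g):=-\frac{|g|^2}2+\sum_{l=1}^n\chi\Big([m_l]+\sum_j\Gamma_{lj}g_j\Big).
\end{gather*}
The function $F$ is concave, and $-\poly\,(1+|x|^2)\le\chi(x)\le0$. So Lemmata \ref{dp} and \ref{integ} compute $\ln Z^\Pi$. Irrational arguments may be rounded, because these bounds and concavity give polynomial local Lipschitz constants.

Finally, $F$ is jointly concave in $(m,g)$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{Pr}, so $\ln Z^\Pi$ is concave in $m$. Now let $M\to\infty$.
\end{proof}

\subsection{Failure of concavity implies hardness}
We treat both kinds of market together. Define
\[
\phi(x):=\max_{u\in\II}\big\{\tfrac\theta2xu-p(u)\big\},\qquad\ell(y):=\ln\EE\exp\Big(-\int_0^T\phi(\beta_t+y_t)\,dt\Big).
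\]
The function $\phi$ is finite, nonnegative, convex and not affine. In the unconstrained diffusion market, $\phi(x)=x^2/2s$ and $\ell=\ell_s$ with $s=(1+2/\theta)\delta$.

Suppose that $a=\delta I+BB^*$, and put $\gamma:=\theta/(4+2\theta)$. Then
\[
\tfrac\theta4\big(1+\tfrac\theta2\big)|B^*u|^2=\max_z\big\{-\tfrac\theta2u^*Bz-\gamma|z|^2\big\}.
\]
Inserting this in $g_\theta$ gives a function which is strongly convex in $u$ and strongly concave in $z$. Exchanging the minimum and the maximum, we get
\begin{equation}\label{dual}
h_\theta(b)=\max_z\Big\{-\sum_l\phi\big(b_l+(Bz)_l\big)-\gamma|z|^2\Big\}.
\end{equation}
The maximizer is a continuous function of $b$.

\begin{Lemma}\label{net}
Let $m$ be bounded and measurable, and let $c_1,\eta>0$. Put
\[
\Xi:=\sup_{|y|\le c_1}\exp\Big(-\sum_{l=1}^N\int_0^T\phi\big(m(t)+\beta(X^l_t)+y_t\big)dt-N\ell(m+y)\Big),
\]
where $y$ ranges over measurable functions. Then $\EE\,\Xi\le e^{\eta N}$ for all large $N$.
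\end{Lemma}

An instance of \emph{Label Cover} is a bipartite graph $(\mathcal V,\mathcal W,\mathsf E)$ without isolated vertices, with a map $\pi_{vw}$ of $\{1,\ldots,\rho\}$ into itself for each edge. A labelling of the vertices satisfies the edge $(v,w)$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. We use the following theorem \cite{ALMSS,Raz}. For every $\vp_0>0$ there is a $\rho$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which no labelling satisfies more than a fraction $\vp_0$ of them.

\begin{Proposition}\label{hard}
Let $T$ be rational, and suppose that $\ell$ is not concave on the bounded measurable functions on $[0,T]$. Then the conclusion of Theorem \ref{main}(ii) holds with this horizon.
\end{Proposition}

\begin{proof}
\emph{Step 1: Choice of constants.} There is a bounded $m$ such that the even function
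\[
U(y):=\ell(m+y)+\ell(m-y)
\]
exceeds $U(0)$ at some bounded $y$. As $\ell$ is continuous under bounded almost everywhere convergence, we may take $m$ continuous and piecewise linear with rational vertices.

Since $\phi$ is convex and not affine, there are $c_1,c_2>0$ with the following property. If $\bar y$ denotes the point of $[-c_1,c_1]$ nearest to $y\in\RR$, then
\begin{equation}\label{clip}
\phi(x+y)+\phi(x'-y)\ge\phi(x+\bar y)+\phi(x'-\bar y)+c_2|y-\bar y|
\end{equation}
whenever $|x|,|x'|\le\sup|m|+\max|\beta|$. Indeed, for large $|y|$ the left side increases with $|y|$ at a rate bounded away from zero. Writing $e^{U(y)}$ as an expectation over two independent regimes, we see from \eqref{clip} that $U(y)\le U(\bar y)$. Therefore
\[
U^*:=\sup_{|y|\le c_1}U(y)\quad\text{satisfies}\quad G:=U^*-U(0)>0.
\]
As $\phi$ is locally Lipschitz, there is a $c_3>0$ with
\begin{equation}\label{lip}
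U(\bar y)\le U(0)+c_3\int_0^T|y_t|\,dt.
\end{equation}
Choose $\vp_0$ with $c_1c_3T\sqrt{\vp_0}\le G/2$, then the corresponding $\rho$, and then an integer $K\ge2^\rho c_3/c_2$. Finally choose $N\ge8\gamma c_1^2T/G$ so large that Lemma \ref{net} holds with $\eta=G/(16(K+1))$. None of these constants depends on the instance of Label Cover.

\emph{Step 2: The market.} Given an instance, let $z=(z_v)_{v\in\mathcal V}$ with $z_v\in\RR^\rho$. For $w\in\mathcal W$ define a linear function $z_w\in\RR^\rho$ of $z$ by
\[
z_w(j):=\frac1{\deg w}\sum_{v:(v,w)\in\mathsf E}\ \sum_{i:\pi_{vw}(i)=j}z_v(i).
\]
We make a list of linear forms $y_\alpha(z)$. For each edge $(v,w)$ and each $\omega\in\{-1,1\}^\rho$, it contains $K$ copies of $\omega\cdot z_v$ and one copy of $\omega\cdot z_w$. With $Q:=2^\rho|\mathsf E|$, the list has $(K+1)Q$ members.

To each $\alpha$ attach two groups of $N$ assets. Define the rows of $B$ by $(Bz)_l=y_\alpha(z)$ in the first group and $(Bz)_l=-y_\alpha(z)$ in the second. Put $a=\delta I+BB^*$ and $m_l=m$. Then $n=2N(K+1)Q$. Each row of $B$ has squared norm at most $\rho$, so the entries of $a$ are bounded. The market is constructed in polynomial time.

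\emph{Step 3: All edges can be satisfied.} Take a satisfying labelling and a function $y$ with $|y|\le c_1$. At time $t$, let $z_v$ be $y_t$ times the basis vector given by the label of $v$. Then $z_w$ is $y_t$ times the basis vector given by the label of $w$, and every form equals $\pm y_t$. Using this deterministic $z$ in \eqref{dual}, we get $\ln\psi\ge\frac n2U(y)-\gamma c_1^2T|\mathcal V|$. Since $|\mathcal V|\le Q$, the supremum over $y$ gives
\begin{equation}\label{yes}
\ln\psi\ge\tfrac n2U^*-\tfrac18NQG.
\end{equation}

\emph{Step 4: At most a fraction $\vp_0$ can be satisfied.} Define
\[
\mathcal U:=\sup_z\sum_\alpha\Big(U(\bar y_\alpha)-c_2\int_0^T|y_\alpha-\bar y_\alpha|\,dt\Big),
\]
where $z$ ranges over bounded measurable paths and $y_\alpha=y_\alpha(z)$. For given regime paths, take the maximizer in \eqref{dual} at each time. Drop the term $-\gamma|z|^2$, pair off the assets of the two groups of each $\alpha$, and apply \eqref{clip}. This bounds $\exp\int h_\theta$ by $e^{N\mathcal U}$ times a product of independent copies of $\Xi$, one for each group. Hence
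\begin{equation}\label{mf}
\ln\psi\le N\mathcal U+\eta n=N\mathcal U+\tfrac18NQG.
\end{equation}

Let $\operatorname{Av}$ denote the average over the edges $(v,w)$. We claim that, for every vector $z$,
\begin{equation}\label{decode}
\operatorname{Av}\|z_w\|_2\le c_1\sqrt{\vp_0}+\operatorname{Av}(\|z_v\|_1-c_1)^+.
\end{equation}
Write $z_v=z'_v+z''_v$ with $\|z'_v\|_1\le c_1$ and $\|z''_v\|_1=(\|z_v\|_1-c_1)^+$. This induces a decomposition $z_w=z'_w+z''_w$ with $\|z'_w\|_1\le c_1$ and $\operatorname{Av}\|z''_w\|_2\le\operatorname{Av}\|z''_v\|_1$. Label each $w$ by a coordinate where $|z'_w|$ is largest. Give each $v$ a random label, equal to $i$ with probability at least $|z'_v(i)|/c_1$. By the triangle inequality, the expected fraction of satisfied edges is at least $\operatorname{Av}\|z'_w\|_\infty/c_1$. So $\operatorname{Av}\|z'_w\|_\infty\le c_1\vp_0$. Since $\|z'_w\|_2^2\le c_1\|z'_w\|_\infty$, the claim follows.

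We now estimate $\mathcal U$. For the forms $\omega\cdot z_v$ use $U(\bar y_\alpha)\le U^*$, and note that at each time one of the $2^\rho$ sign vectors gives $\omega\cdot z_v=\|z_v\|_1$. For the forms $\omega\cdot z_w$ use \eqref{lip}, and note that the mean of $|\omega\cdot z_w|$ over $\omega$ is at most $\|z_w\|_2$. Thus
\[
\frac{\mathcal U}Q\le KU^*+U(0)+\sup_z\int_0^T\operatorname{Av}\Big(c_3\|z_w\|_2-\frac{Kc_2}{2^\rho}(\|z_v\|_1-c_1)^+\Big)dt.
\]
By \eqref{decode} and the choice of $K$ and $\vp_0$, the integral is at most $G/2$. So $\mathcal U\le(K+1)QU^*-QG/2$, and \eqref{mf} gives
\begin{equation}\label{no}
\ln\psi\le\tfrac n2U^*-\tfrac38NQG.
\end{equation}
The bounds \eqref{yes} and \eqref{no} differ by $nG/(8(K+1))$. An approximation of $\tilde\varphi_\theta$ within $cn$, for small $c$, therefore decides the instance by comparison with a fixed rational multiple of $n$.
\end{proof}

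\begin{Remark}
Proposition \ref{hard} and Lemma \ref{net} use nothing about $\xi$ except that it takes finitely many values and has finitely many transitions on $[0,T]$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{main}]
Put $s=(1+2/\theta)\delta$. Part (i) follows from \eqref{value}, \eqref{Z} and Proposition \ref{alg}. In (ii) there is a rational $T\le H$ with $s<s_T$. By Lemma \ref{equiv}, $\ell=\ell_s$ is not concave on the bounded functions, and Proposition \ref{hard} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
The function $\phi$ is affine on each side of the interval with endpoints $\frac2\theta p'(c_\pm)$, with the different slopes $\frac\theta2c_\pm$. By hypothesis there is an open interval of constants $y$ for which all the numbers $\beta(i)+y$ lie in these two affine pieces, and both pieces occur. For such $y$ we have $\int_0^T\phi(\beta_t+y)dt=\Theta_0+y\Theta_1$. Here $\Theta_0$ and $\Theta_1$ are bounded random variables, and $\Theta_1$ is not constant because all the rates are positive. Hence $\ell$ is strictly convex on this interval of constants, whatever $T$ is. Apply Proposition \ref{hard}.
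\end{proof}

\section{Optimal Portfolio with Hidden Regimes}

\noindent Consider the unconstrained diffusion market, and suppose that the investor observes only the returns $R_t:=\int_0^tb(v)\,dv+\sigma W_t$. Strategies must now be predictable for the filtration of $R$. We first recall the martingale solution, in the manner of \cite{La,SH}.

Let $\mathbb Q$ be the law of $\sigma W$, and let $\EE_X$ denote expectation over the regimes alone. The law of $R$ has density $L(R):=\EE_X\cE$ with respect to $\mathbb Q$, where
\[
\cE:=\exp\Big(\int_0^Tb^*a^{-1}dR-\frac12\int_0^Tb^*a^{-1}b\,dt\Big).
\]
Since $b$ has finite variation, integration by parts defines $\cE$ for every continuous path $R$, as in \cite{Cl}. Given a history $R$ on $[0,t]$, let $\EE_{t,R}$ denote expectation over its continuation under $\mathbb Q$. Put $q:=2/(2+\theta)$ and $\Psi_t(R):=\EE_{t,R}[L^q]$. Let $\tilde P$ be the product law of the regimes and the continuation, weighted by $L^{q-1}\cE$. Define
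\begin{equation}\label{ustar}
u^\star_t(R):=q\,a^{-1}\tilde\EE[b(t)].
\end{equation}

Every admissible wealth process is a $\mathbb Q$-martingale, so H\"older's inequality gives
\[
\Psi_0=\EE_{\mathbb Q}\big[(LV_T^{-\theta/2})^qV_T^{1-q}\big]\le\big(\EE\,V_T^{-\theta/2}\big)^q.
\]
Equality holds exactly for $V_T=L^q/\Psi_0$. The Clark-Ocone formula gives $d\Psi_t=\Psi_t(u^\star_t)^*dR_t$. Hence the bounded strategy $u^\star$ is optimal, it is unique up to null sets, and the optimal value is $-\frac2{\theta q}\ln\Psi_0$. Under the product law, $\cE$ depends continuously in $L^1$ on the history. So \eqref{ustar} is the version of the optimal portfolio which is continuous in the history.

An input now consists of a market, a rational $t\in(0,T)$, and a continuous piecewise linear history on $[0,t]$ with rational vertices. The size includes $1/t$ and $\sup|\dot R|$.

\begin{Theorem}\label{hidden}
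Consider unconstrained diffusion markets in $\cM(\delta,H)$ with hidden regimes, under \emph{(A1)}. Let $\theta>0$ be any fixed rational number.
\begin{itemize}
\item[(i)] If $\delta\ge s_H$, then the optimal value and the optimal portfolio $u^\star_t(R)$ are computable in polynomial time.
\item[(ii)] If $\delta<s_H$, then $u^\star_t(R)$ is not computable in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{Theorem}

Both parts use the following perturbation. For $\zeta\in\RR^n$ and $0<\eta<t$, let $R^\zeta$ be the history whose slope is increased by $a\zeta/\eta$ on $[t-\eta,t]$. This multiplies $\cE$ by $e^{\zeta\cdot\bar b}$, where $\bar b$ is the average of $b$ over that interval.

\begin{proof}[Proof of Theorem \ref{hidden}(i)]
Jensen's inequality gives $\Psi_t(R)\ge e^{-\poly}$, and a Gaussian calculation gives $\EE_{t,R}\EE_X\cE^2\le e^{\poly}$. So for an event $\mathcal B$ of probability $\varrho$ under the product law,
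\begin{equation}\label{bad}
\EE_{t,R}\big[(\EE_X[\cE1_{\mathcal B}])^q\big]\le e^{\poly}\varrho^{q/2}\,\Psi_t(R).
\end{equation}

\emph{Step 1: Computing $\Psi_t(R)$.} Here $t=0$ is allowed. Let $\hat R$ agree with $R$ on $[0,t]$, interpolate the continuation linearly at the times $t+j\Delta\le T$, and be constant after the last of these times. Let $\hat\cE$ be the corresponding value of $\cE$. It also satisfies \eqref{bad}, uniformly in $\Delta$, since interpolation only replaces $b$ by its cell averages, or by zero, in the stochastic integral. Integration by parts gives
\[
|\ln\cE-\ln\hat\cE|\le\poly\,(1+J)\|R-\hat R\|_\infty.
\]
Take $\mathcal B=\{J>J_0\}\cup\{\|R-\hat R\|_\infty>\Delta^{1/4}\}$. For $\Delta\le1$ the second event has probability at most $\poly\,\Delta^{-1}\exp(-\Delta^{-1/2}/\poly)$. Choose first $J_0$ and then $1/\Delta$ polynomially large. Then the right side of \eqref{bad} is at most $\vp\Psi_t(R)$, and $|\ln\cE-\ln\hat\cE|\le\vp$ outside $\mathcal B$. As $x\mapsto x^q$ is subadditive, $\EE_{t,R}[L(\hat R)^q]=(1+O(\vp))\Psi_t(R)$.

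Write the increments of $\hat R$ after $t$ as $\sqrt\Delta\,a^{1/2}g_j$, with $g$ standard normal. The derivative $r_g$ of $\hat R$ is affine in $g$. Completing the square gives
\[
L(\hat R)=\exp\Big(\frac12\int_0^t\dot R^*a^{-1}\dot R\,dv+\frac{|g|^2}2\Big)Z_a(m-r_g).
\]
So $\EE_{t,R}[L(\hat R)^q]$ is an explicit constant times
\[
\int\exp\Big(-\frac{1-q}2|g|^2+q\ln Z_a(m-r_g)\Big)dg.
\]
By Proposition \ref{alg} with $s=\delta$, the exponent is concave and computable in polynomial time. Also $-\poly\,(1+|g|^2)\le\ln Z_a(m-r_g)\le0$. Lemma \ref{integ} therefore computes $\ln\Psi_t(R)$, and in particular the optimal value.

\emph{Step 2: Transitions just before $t$ are unlikely.} Since $L\ge\EE_X[\cE1_{\{J>J_0\}}]$ and $q<1$, \eqref{bad} gives $\tilde P(J>J_0)\le\vp$. Fix $l$. Condition on the continuation of $R$, on the other regimes, on $X^l$ after $t$, and on the sequence of states visited by $X^l$ before $t$. This determines $J$. The transition times $t_1<\cdots<t_j<t$ of $X^l$ then have a density whose logarithm is $\poly$-Lipschitz in each variable. This follows from \eqref{dens}, (A1) and the bound on $\dot R$, because $L$ does not depend on the regimes. Multiplying all these times by $1-\eta/t$ shows that $t_j\le t-\eta$ has conditional probability at least $(1-\eta/t)^je^{-j\eta\,\poly}$. Hence, for a polynomially small $\eta$, the $\tilde P$-probability of any transition in $[t-\eta,t]$ is at most $2\vp$.

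\emph{Step 3: Differentiation.} The function $\zeta\mapsto\ln\Psi_t(R^\zeta)$ has gradient $q\tilde\EE[\bar b]$ at $0$, and its Hessian is bounded by $\sup|b|^2$. So Step 1 and difference quotients compute $\tilde\EE[\bar b]$. By Step 2, each coordinate of $\tilde\EE[b(t)-\bar b]$ is within $O(\vp)$ of the known contribution of $m$. This computes \eqref{ustar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hidden}(ii)]
Apply Theorem \ref{main}(ii) with $2$ and $\delta/2$ in place of $\theta$ and $\delta$. It shows that $\ln Z_a(m)$ is NP-hard to approximate for $a\succeq\delta I$, with a fixed horizon $T_0\le H$ and all $m_l$ equal to a fixed Lipschitz function. Let $Z_t$ be this quantity for the horizon $t$. Let $\EE_t$ refer to the law of the regimes weighted by $\exp(-\frac12\int_0^tb^*a^{-1}b\,dv)$. The rates are bounded on $[0,T_0]$, so for $\Delta\le1/\poly$,
\[
\ln Z_{t+\Delta}-\ln Z_t=-\tfrac\Delta2\,\EE_t[b(t)^*a^{-1}b(t)]+O(\poly\,\Delta^2).
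\]
It therefore suffices to compute the mean and covariance of $b(t)$ under $\EE_t$ for $t=\Delta,2\Delta,\ldots,T_0-\Delta$, with $\Delta$ polynomially small. These are the value and the derivative at $0$ of
\[
\mu(\zeta):=\EE_t[b(t)e^{\zeta\cdot b(t)}]\big/\EE_t[e^{\zeta\cdot b(t)}].
\]
The second derivatives of $\mu$ are polynomially bounded. So it suffices to compute $\mu(\zeta)$ for those $\zeta$ with $|\zeta|\sup|b|\le1$.

Take the horizon $t+\eta\le T_0$ and the perturbation $R^\zeta$ of the zero history, with $\eta\le1/\poly$. Let $\EE'$ be $\EE_t$ weighted by $e^{\zeta\cdot\bar b}$. Let $\cE'$ be the factor of $\cE$ coming from $[t,t+\eta]$, and put $Y:=\EE'[\cE']$. Then
\[
q^{-1}a\,u^\star_t(R^\zeta)=\EE_{t,R^\zeta}\big[Y^{q-1}\EE'[\cE'b(t)]\big]\big/\EE_{t,R^\zeta}[Y^q].
\]
Given the regimes, $|\cE'-1|$ has mean at most $\poly\sqrt\eta$. Moreover, $Y^q$ lies between $Y$ and $1$. So the right side is $\EE'[b(t)]+O(\poly\sqrt\eta)$. The interval $[t-\eta,t]$ contributes a factor between $e^{-\poly\,\eta}$ and $1$ to the weight defining $\EE_t$. Hence a transition in it has probability at most $\poly\,\eta$, and $\EE'[b(t)]=\mu(\zeta)+O(\poly\,\eta)$.

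Thus polynomially many evaluations of $u^\star$, on inputs of polynomial size, approximate $\ln Z_{T_0}$. A polynomial time algorithm for $u^\star$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Holding Times and the Critical Variance}

\noindent For unrestricted horizons, Theorem \ref{main} leaves two possibilities. If $s_\infty<\infty$, the value is computable in polynomial time for all small $\theta$. If $s_\infty=\infty$, it is NP-hard to approximate for all $\theta$ and $\delta$. To decide between them, define
\[
\kappa_{ij}:=\inf_{y,r\ge0,\ j'\ne i}\frac{f_{ij}(y)f_{ij'}(r)}{f_{ij'}(y+r)},\qquad\kappa:=\min_{i\ne j}\sqrt{\kappa_{ij}\kappa_{ji}}.
\]
For $k=2$, the condition $\kappa>0$ says that both holding time densities satisfy $f(y+r)\le Cf(y)f(r)$. For the converse statement we need some regularity.

\smallskip
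\noindent\textbf{Assumption (A2).} $\sup\{f_{ij}(y)/f_{ij}(y'):|y-y'|\le1\}<\infty$ for all $i\ne j$.
\smallskip

This holds for Pareto tails, and whenever the rates are bounded above and away from zero.

\begin{Theorem}\label{hold}
\begin{itemize}
\item[(i)] If $\kappa>0$, then $s_\infty\le2D^2/\kappa$.
\item[(ii)] If $k=2$ and \emph{(A2)} holds, then $s_\infty<\infty$ if and only if $\kappa>0$.
\item[(iii)] If $k=2$ and the rates are constant, then $s_\infty=D^2/\sqrt{\la_{12}\la_{21}}$.
\end{itemize}
\end{Theorem}

For constant rates $\kappa_{ij}=\la_{ij}$, and $2\kappa$ is the bound of Atar and Zeitouni \cite{AZ} on the rate at which the filter forgets its initial condition. The next proposition is an integrated counterpart for age-dependent rates.

\begin{Proposition}\label{cov}
Suppose that $\kappa>0$. Weight the law of $\xi$ by $\exp\int_0^TV(t,\xi_t)dt$, where $V$ is bounded and measurable. Under the weighted law,
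\[
\int_0^T|\mathrm{Cov}(\beta_t,\beta_{t'})|\,dt'\le2D^2/\kappa\qquad\text{for all }t\in(0,T).
\]
For constant rates the bound is $D^2/\kappa$.
\end{Proposition}

\begin{proof}
By continuity we may give $\xi_0$ a distribution with full support. Let $\sw$ be the density of the weighted law, obtained from \eqref{dens}. For a past $x$ on $[0,t]$ and a future $z$ on $(t,T]$, let $xz$ be their concatenation. It has a transition at $t$ if $z$ starts in a state other than the last state of $x$.

Suppose that $x$ ends and $z$ starts in $i$, while $x'$ ends and $z'$ starts in $j\ne i$. Exchanging the futures cuts one sojourn in $i$ and one in $j$ into two pieces each. It leaves the total integral of $V$ unchanged. Therefore
\begin{equation}\label{swap}
\sw(xz')\,\sw(x'z)\ge\kappa^2\,\sw(xz)\,\sw(x'z').
\end{equation}
If a sojourn lasts until $T$, we use here $f_{ij}(y)\bar F_i(r)\ge\kappa_{ij}\bar F_i(y+r)$. This follows from the definition of $\kappa_{ij}$ by summing over $j'$ and integrating.

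Let $W_j(x)$ be the integral of $\sw(xz)$ over the futures starting in $j$. Given a past $x$ ending in $i$, a transition to $j$ has intensity $W_j(x)/W_i(x)$. These intensities are bounded, since only the last sojourn of $x$ matters, and the factors in \eqref{dens} lie between positive constants. After the transition the future has density $\sw(x\,\cdot)/W_j(x)$, which depends on the past only through $(t,i,j)$.

Start two copies from arbitrary pasts at a time $t_0$, and couple them as follows. In different states they move independently. In the same state they make each transition together at the smaller of their two intensities, and separately at the excess intensities. After one common transition they agree until $T$.

Suppose that the copies are in the same state, and that the law of the first future is at least $\varrho$ times that of the second. We claim that they agree until $T$ with probability at least $\varrho/2$. Let $\mu_j,\mu'_j$ be the intensities and $S,S'$ the survival functions of their next transitions. Then $\mu_jS\ge\varrho\mu'_jS'$ and $S\ge\varrho S'$. Neither copy has moved with probability at least $SS'$. So the probability of agreement is at least
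\[
\sum_j\int\min(\mu_j,\mu_j')SS'+S(T)S'(T)\ge\varrho\Big(\int\sum_j\mu'_j(S')^2+S'(T)^2\Big)\ge\frac\varrho2.
\]

Now suppose that the pasts $x,x'$ end in different states $i,j$. Put
\[
\alpha:=\inf_{z'}\frac{\sw(xz')}{\sw(x'z')},\qquad\alpha':=\inf_z\frac{\sw(x'z)}{\sw(xz)},
\]
where $z'$ starts in $j$ and $z$ starts in $i$. By \eqref{swap}, $\alpha\alpha'\ge\kappa^2$. The first copy moves to $j$ with intensity $W_j(x)/W_i(x)$, and the claim then applies with $\varrho=\alpha W_j(x')/W_j(x)$. The same holds with the copies exchanged. Hence the intensity of meeting, weighted by the conditional probability of agreeing thereafter, is at least
\[
\frac12\Big(\alpha\frac{W_j(x')}{W_i(x)}+\alpha'\frac{W_i(x)}{W_j(x')}\Big)\ge\kappa.
\]
At most one meeting is followed by agreement until $T$. By the compensation formula, the copies spend an expected time at most $1/\kappa$ in different states after $t_0$.

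Let the two copies be independent up to time $t$, and coupled as above afterwards. For $t'>t$ we have $\mathrm{Cov}(\beta_t,\beta_{t'})=\frac12\EE[(\beta_t-\beta'_t)(\beta_{t'}-\beta'_{t'})]$. Two independent copies of a variable in an interval of length $2D$ satisfy $\EE|\beta_t-\beta'_t|\le D$. So the integral over $t'>t$ is at most $\frac12\cdot D\cdot2D/\kappa=D^2/\kappa$.

We have used three facts: \eqref{swap}, bounded intensities, and the dependence of the future on $(t,i,j)$ alone after a transition. By the product form \eqref{dens}, all three hold for the time reversed path as well. This gives the same bound for $t'<t$. For constant rates the weighted process is Markov, so the copies agree from their first meeting onwards, and the factor $\frac12$ in the claim is not lost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hold}]
Proposition \ref{cov} and Schur's test bound the variances in Lemma \ref{equiv}(iv). This gives (i) and the upper bound in (iii).

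Let $k=2$. Every function on $\mathcal X$ is then affine in $\beta$. So the laws in Lemma \ref{equiv}(iv) are, for any $s$, exactly the laws weighted by bounded potentials $V$.

For (iii), the limit of $T^{-1}\ln\EE\exp(c\int_0^T\beta_tdt)$ is the principal eigenvalue of a $2\times2$ matrix. It equals an affine function of $c$ plus $\sqrt{(Dc+c_0)^2+\la_{12}\la_{21}}$, for a constant $c_0$. By Lemma \ref{equiv}(iv) with $e=1$, it becomes concave after subtracting $s_\infty c^2/2$. Its largest second derivative is $D^2/\sqrt{\la_{12}\la_{21}}$, which proves the lower bound.

For (ii), suppose that $\kappa_{12}=0$, and write $f=f_{12}$. The case $\kappa_{21}=0$ is the same with the states exchanged. Take a sequence of pairs $(y,r)$ along which $f(y)f(r)/f(y+r)\to0$. By (A2), both $y$ and $r$ tend to infinity. Fix $M\ge3$, and put $T=y+r+M+5$ and $I_M=[3+y,3+y+M]$. Let $A$ be the event that
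\[
\xi=2\text{ on }[1,2]\cup[T-1,T],\qquad\xi=1\text{ on }[3,T-2]\setminus I_M.
\]
Let $\tau$ be the time spent in state $2$ during $I_M$.

On $A$ all transitions fall in a set of length $M+3$. If $\tau=0$, there is one long sojourn, of length $y+r+O(M)$. If $\tau>0$, there are two, of lengths $y+O(M)$ and $r+O(M)$. All other sojourns have length at most $M$. By \eqref{dens} and (A2), with constants which do not depend on $y$ and $r$,
\[
P(A,\tau=0)\asymp f(y+r),\qquad P(A,\tau>0)\asymp P(A,\tau>M-1)\asymp f(y)f(r).
\]
Weight the law by $1_Ae^{c\tau}$, with $c$ chosen so that $\{\tau=0\}$ has probability $1/2$. Along our sequence $c\to\infty$, and $\{0<\tau\le M-2\}$ has probability $O(e^{-c})$. Thus the variance of $\tau$ is at least $(M-2)^2/4-o(1)$.

This law is a limit of laws weighted by bounded potentials, obtained by penalizing the time during which the conditions defining $A$ fail. So Lemma \ref{equiv}(iv), with $e=1_{I_M}$, gives $s_\infty\ge D^2(M-2)^2/M$. Since $M$ is arbitrary, $s_\infty=\infty$.
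\end{proof}

\section{Numerical Example}

\noindent We take two regimes with $\beta=\pm0.2$ and a common rate function $\la$, and put $\delta=0.04$ and $H=\infty$. If $\la$ decreases to a limit $\la_\infty>0$, then (A2) holds and
\[
\frac{f(y)f(r)}{f(y+r)}=\frac{\la(y)\la(r)}{\la(y+r)}\exp\Big(-\int_0^y\big(\la(v)-\la(v+r)\big)dv\Big).
\]
The infimum is approached by letting $r$ and then $y$ tend to infinity. Hence
\[
\kappa=\la_\infty\exp\Big(-\int_0^\infty(\la(v)-\la_\infty)\,dv\Big).
\]
So $s_\infty$ is finite exactly when the excess rate is integrable. For the unconstrained diffusion market with observed regimes, Theorems \ref{main} and \ref{hold} give the following.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$\la(y)$ & $s_\infty$ & approximation of the optimal value\\ \hline
$1/2$ & $0.08$ & polynomial for $\theta\le2$, NP-hard for $\theta>2$\\
$1/2+(1+y)^{-2}$ & at most $0.44$ & polynomial for $\theta\le0.2$\\
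$1/2+(1+y)^{-1}$ & $\infty$ & NP-hard for every $\theta>0$
\end{tabular}
\end{center}

In the last row the holding times have exponential moments, so heavy tails are not needed for hardness. In the first row with $\theta=2$, the value is computable in polynomial time. By Theorem \ref{limits} it becomes NP-hard to approximate if every position is confined to $[0,1]$, because $(1+\theta/2)\delta=0.08<0.4$. With hidden regimes in the first row, the threshold of Theorem \ref{hidden} is $\delta=0.08$, which corresponds to a volatility of about $28$ per cent.

\section{Conclusion}

\noindent For unconstrained diffusion markets with one independent regime per asset and a constant covariance matrix, the complexity of the risk sensitive problem is decided by the log-concavity of the return path of a single asset. This applies to the optimal value when the regimes are observed, and to the optimal portfolio when they are hidden. Duration dependence can remove the tractable range for unrestricted horizons, and tight position limits remove it on every horizon.

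We have not tried to optimize the running times. Our lower bounds concern worst case covariance matrices and price histories, and say nothing about typical ones. The exact boundary under general portfolio constraints or price jumps remains open, as does a necessary and sufficient condition for $s_\infty<\infty$ when $k\ge3$.

\appendix
\section{Proof of Lemmata}

\begin{proof}[Proof of Lemma \ref{equiv}]
The set of $s$ satisfying (ii) is closed in $(0,\infty)$, since the densities depend continuously on $s$. It is closed upwards, since convolution with a Gaussian preserves log-concavity \cite{Pr}. So (i) and (ii) are equivalent. The function $\ell_s$ is continuous on $L^2$, and its second derivative at $y$ in the direction $e$ is $s^{-2}\Var_y\langle e,\beta\rangle-s^{-1}\|e\|^2$. So (iii) and (iv) are equivalent.

For any finite partition of $[0,T]$ into intervals, let $\Pi$ be the projection on its step functions. Condition (ii) says that
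\[
\ell^\Pi(y):=\ln\EE\exp\big(-\|\Pi\beta+y\|^2/2s\big)
\]
is concave on the range of $\Pi$, for every partition. As the mesh tends to zero, $\ell^\Pi(\Pi y)\to\ell_s(y)$. So (ii) implies (iii). Conversely, assume (iii), and let $\Pi'$ correspond to a finer partition. Integrate $\exp\ell_s(y+y')$ over $y'$ in the range of $\Pi'-\Pi$. By \cite{Pr},
\[
y\mapsto\EE\exp\big(-(\|\Pi\beta+y\|^2+\|\beta-\Pi'\beta\|^2)/2s\big)
\]
is log-concave on the range of $\Pi$. Letting the mesh of $\Pi'$ tend to zero gives (ii).

The variable $\langle e,\beta\rangle$ lies in an interval of length $2D\sqrt T\|e\|$, so (iv) holds with $s=D^2T$. If $s_T=0$, then the law of $\int_0^T\beta_tdt$ is a weak limit of log-concave laws. It is therefore a point mass or absolutely continuous \cite{Bo}. But it is not a point mass, and it has an atom from the paths without transitions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dp}]
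The random variable in the definition of $\chi$ lies in $[e^{-\poly},1]$. By \eqref{tail} we may discard the paths with more than a polynomial number $J_0$ of transitions, at a relative cost $\vp$. Write the remaining expectation as a sum of integrals using \eqref{dens}.

Divide each cell into $M'$ subcells. In the integrand, round every transition time down to the left end of its subcell. By (A1), $\ln f_{ij}$ and $\ln\bar F_i$ have polynomial Lipschitz constants on $[0,T]$. The vector $[\beta]$ moves by at most $2DJ_0\sqrt\Delta/M'$. So for a polynomially large $M'$ the logarithm of the integrand changes by at most $\vp$.

The integrals now become finite sums, in which a subcell containing $j$ transitions contributes the volume $(\Delta/M')^j/j!$. We evaluate the total by forward recursion. The state of the recursion records the current subcell, the current regime, the subcell of the last transition, the numbers of transitions so far and in the current subcell, and the $k$ occupation times in the current cell. Since $k$ is fixed, there are polynomially many states. Each term is a product of polynomially many positive factors, which can be computed with small relative error by (A1).
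\end{proof}

\begin{proof}[Proof of Lemma \ref{integ}]
We may take $\vp<1$. By the two bounds on $F$, all but a fraction $\vp$ of the integral comes from a cube of polynomial diameter $\mathsf D$. On this cube $F$ has a polynomial Lipschitz constant, because it is concave and polynomially bounded on a larger cube. Divide the cube into boxes of side $h=1/\poly$, on each of which $F$ varies by at most $\vp$. Let $\tilde F$ be the computed value of $F$ at the centre of a box. We compute these values only when they are needed, and store them. By taking medians, we may assume that all of them have error at most $\vp$.

For $\tau\in[0,1]$, consider the lazy nearest neighbour Metropolis chain on the boxes, with stationary weights $e^{\tau\tilde F}$. These weights agree with the log-concave function $e^{\tau F}$ up to a factor $e^{2\vp}$. For a log-concave probability on a convex body of diameter $\mathsf D$, a union of boxes of measure $\mu\le1/2$ has boundary measure at least $\mu/\mathsf D$ \cite{LS}. Hence the chain has conductance at least a constant times $h/(d\,\mathsf D)$. Its smallest stationary probability is at least $e^{-\poly}$. By the conductance bound of \cite{SJ}, it mixes in polynomial time.

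Choose polynomially many points $0=\tau_0<\cdots<\tau_r=1$ with $(\tau_{j+1}-\tau_j)\max|\tilde F|\le1$. The ratio $\sum e^{\tau_{j+1}\tilde F}/\sum e^{\tau_j\tilde F}$ is the stationary mean of a variable with values in $[e^{-1},e]$. So it can be estimated with relative error $\vp/r$ from polynomially many samples. The product of these estimates and the volume of the cube approximates $\int e^F$ with relative error $O(\vp)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, Proc. 23rd ACM STOC (1991), 156--163.

\bibitem{ABHKS} S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra, On non-approximability for quadratic programs, Proc. 46th IEEE FOCS (2005), 206--215.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998), 501--555.

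\bibitem{AZ} R. Atar and O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, SIAM J. Control Optim. 35 (1997), 36--55.

\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal. 276 (2019), 2582--2588.

\bibitem{BP} T. R. Bielecki and S. R. Pliska, Risk-sensitive dynamic asset management, Appl. Math. Optim. 39 (1999), 337--360.

\bibitem{Bo} C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239--252.

\bibitem{Cl} J. M. C. Clark, The design of robust approximations to the stochastic differential equations of nonlinear filtering, in Communication Systems and Random Process Theory, Sijthoff and Noordhoff, 1978, 721--734.

\bibitem{DGR} M. K. Das, A. Goswami and N. Rana, Risk sensitive portfolio optimization in a jump diffusion model with regimes, SIAM J. Control Optim. 56 (2018), 1550--1576; arXiv:1603.09149.

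\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, Probab. Theory Related Fields 182 (2022), 1035--1051.

\bibitem{GKK} A. Galanis, A. Kalavasis and A. V. Kandiros, On sampling from Ising models with spectral constraints, arXiv:2407.07645.

\bibitem{GGK} M. K. Ghosh, A. Goswami and S. K. Kumar, Portfolio optimization in a semi-Markov modulated market, Appl. Math. Optim. 60 (2009), 275--296.

\bibitem{Ku} D. Kunisky, Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation, Proc. ACM-SIAM SODA (2024).

\bibitem{La} P. Lakner, Optimal trading strategy for an investor: the case of partial information, Stochastic Process. Appl. 76 (1998), 77--97.

\bibitem{LS} L. Lov\'asz and M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993), 359--412.

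\bibitem{Me} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, Rev. Econom. Statist. 51 (1969), 247--257.

\bibitem{MW} A. Montanari and Y. Wu, Provably efficient posterior sampling for sparse linear regression via measure decomposition, arXiv:2406.19550.

\bibitem{Pr} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998), 763--803.

\bibitem{RvH} P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, Ann. Appl. Probab. 25 (2015), 2809--2866.

\bibitem{SH} J. Sass and U. G. Haussmann, Optimizing the terminal wealth under partial information: the drift process as a continuous time Markov chain, Finance Stoch. 8 (2004), 553--577.

\bibitem{SJ} A. Sinclair and M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, Inform. and Comput. 82 (1989), 93--133.

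\bibitem{Vu} T.-D. Vuong, A computational phase diagram for the transverse field Ising model, arXiv:2610.02079.

\end{thebibliography}

\end{document}
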